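# NORMALIZED POOLING IDENTIFIES LOCAL INFLUENCE UNDER HIDDEN NICHE CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neighboring cell can predict a focal outcome because it influences that outcome, because it responds to it, or because both occupy the same unobserved niche. We show that variation in neighborhood size can separate the first explanation from the other two. The niche may have any dimension and distribution, but it must act on the neighborhood through a positive, bounded activity for each instance. Suppose that the true mechanism is *normalized*: copying every neighbor equally often leaves it unchanged, as in LION and softmax attention pooling. Under continuity and support conditions, the Bayes predictor then determines the causal feature ranking whenever the observed bag sizes have a divergent reciprocal sum. No parametric form or proxy is needed, and the condition on sizes is necessary. With sum pooling, by contrast, a logistic recruitment model can explain the same data by any ranking. For Poisson neighborhoods with activities in a fixed interval, resolving a gap $\Delta$ takes $\exp\{(c+o(1))\log(1/\Delta)\log\log(1/\Delta)\}$ bags, and we determine $c$. In the recruitment model with bag size independent of the niche, LION's parameters are estimable at the parametric rate.

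## 1 INTRODUCTION

Spatial biologists rank the features of a neighborhood in order to decide *what to perturb*. A tumor gene that is expressed near T cells may recruit them. It may also be induced by them, or mark a region that attracts them for other reasons. Only in the first case will changing the gene move the T cells. The same ambiguity is a central obstacle in the study of social influence (Manski, 1993; Shalizi & Thomas, 2011).

Anonymous (2027) introduced Local Influence Inference and the LION model, which scores a bag of neighbors by a distance-weighted average of feature scores. That paper proves ranking consistency for a correctly specified, identified predictor, and cautions that the ranking need not be causal. Variable bag size appears there as a hazard, since it can reverse permutation importance.

We show that variable bag size, together with LION's normalization of the distance weights, makes a causal ranking identifiable. Replace a bag by $t$ copies of itself. A normalized mechanism responds exactly as before, but the evidence that the bag carries about the niche is raised to the power $t$. At $t=0$ the evidence would vanish while the cause remained. No such bag exists, yet the predictions at positive integers $t$ determine its response. Our contributions, all within the model of Definition 1, are:

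- **Identification.** For arbitrary normalized mechanisms, the causal ranking is identified if the observed sizes satisfy $\sum 1/n=\infty$. For every other set of sizes there is a counterexample (Theorem 1).
- **The role of pooling.** In a logistic recruitment model, sum pooling leaves the ranking unrestricted. Every saturating rule in a two-parameter family restores identification, provided that activities are bounded away from zero, all large sizes occur, and size has no separate effect on the odds (Theorem 2).
- **The statistical cost.** For Poisson neighborhoods with activities in a fixed interval, we find the resolution of bags of bounded size up to a constant factor, and the logarithm of the sample complexity with its leading constant (Theorem 3).
- **A practical regime.** In the recruitment model with size independent of the niche, a new loss recovers the ranking from two bag sizes at the parametric rate when the kernel and normalizer are known. Its dependence on bag size is optimal for two features. If all large sizes occur, the kernel and normalizer can be learned too (Theorem 4).

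## 2 Related Work

**Multiple causes with a shared confounder.** Wang & Blei (2019) proposed inferring a confounder from the dependence it creates among several causes. D'Amour (2019) showed that this structure alone does not identify effects. Positive results add a Gaussian factor model with a non-probit link (Kong et al., 2022), auxiliary variables or null treatments (Miao et al., 2023), or finitely many latent classes (Saha et al., 2026). Weinstein & Blei (2024) obtain identification with infinitely many subunits per unit. Theorem 1 uses finite bags and none of these devices. It relies on an invariance of the mechanism across bag sizes.

**Group size and spatial scale.** The closest idea is the use of group size to identify peer effects (Lee, 2007; Graham, 2008; Davezies et al., 2009; Kuersteiner et al., 2023). Those results concern linear models with an outcome for each group member. Theorem 1 uses one label per bag, lets the mechanism interact arbitrarily with the confounder, and allows size to be confounded. The loss in Theorem 4 is a nonlinear relative of Graham's variance contrast. Work on spatial confounding exploits differences of scale or gives sensitivity bounds (Paciorek, 2010; Pan, 2026). Here the niche may vary on the same scale as the influence.

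**Tools.** Xu et al. (2019) identified the insensitivity of mean aggregation to duplication as a limit on expressiveness. Our uniqueness lemma is the classical argument for the Müntz–Szász theorem (Rudin, 1987). Extrapolating to an unattainable setting recalls SIMEX (Cook & Stefanski, 1994), and Chebyshev extrapolation to zero counts follows Wu & Yang (2019). Our loss combines the removal of a multiplicative effect (Mullahy, 1997) with the size biasing that makes ratio estimators unbiased (Lahiri, 1951).

## 3 Problem Formulation: Influence in a Hidden Niche

**Notation.** An instance $\xi=(\mathbf x,d)$ has features $\mathbf x\in\mathbb R^G$ and a distance $d$. It lies in a compact set $\mathcal Z$ with a reference probability $\rho$ of full support. A bag $B$ is a nonempty finite multiset of instances, and $tB$ contains $t$ copies of each member. Densities at size $n$ are taken with respect to $\rho^{\otimes n}$, and $\sigma$ is the sigmoid.

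**Definition 1 (Niche-Confounded Influence Model).** *The label $y\in\{0,1\}$ and the bag have joint density*

$$p(y,B)=H(B)\,\pi_y(|B|)\int m_y(B,u)\,\Lambda_u^B\,\mu(du),\qquad \Lambda_u^B=\prod_{\xi\in B}\Lambda_u(\xi). \tag{1}$$

*Here $\mu$ is a finite measure on an arbitrary space of niches $u$, all functions are jointly measurable, and the following hold.*

*(N1) Positivity: each activity $\Lambda_u$ is continuous, and $0<\Lambda_u\le\bar\Lambda$ for a finite constant $\bar\Lambda$.*

*(N2) Regularity: at each size, the mechanism $m_y\ge0$ is bounded and continuous in $B$. Moreover $\int m_y(B,u)\mu(du)>0$ and $\pi_y>0$.*

*(N3) Observed sizes: $H>0$ almost everywhere at the sizes in a set $\mathcal N$, and $H=0$ at the other positive sizes.*

*The model is **normalized** if $m_y(tB,u)=m_y(B,u)$ for all $y,B,u$ and integers $t\ge1$.*

Every factor in (1) is unknown. The factor $H$ allows interactions of any order among neighbors, provided that they do not depend on the niche. The factor $\pi_y$ allows case–control sampling and any separate effect of size on the odds. Mean pooling, max pooling, attention pooling (Ilse et al., 2018) and LION are all normalized, whatever encoder and output layer they use.

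The causal target, up to an additive constant, is

$$\psi(B)=\log\frac{\int m_1(B,u)\,\mu(du)}{\int m_0(B,u)\,\mu(du)}.$$

It varies the bag while holding the population of niches fixed. Two special cases explain its meaning.

**Structural models.** Draw a niche $U\sim P$. Draw a possibly empty bag with density $H(B)\Lambda_U^B/Z(U)$, where $H(\emptyset)=1$. Then draw $y\sim\mathrm{Bernoulli}(m_1(B,U))$. Discarding empty bags gives (1) with $m_0=1-m_1$ and $\mu=P/Z$. Since $1/Z(u)$ is the probability of an empty bag, $\sigma(\psi(B))$ is the probability of $y=1$ after placing $B$ at a site that would otherwise have no neighbors.

If instead the size is independent of $U$ and the instances are conditionally i.i.d., one can take $\mu=P$. Then $\sigma(\psi(B))=\Pr(y=1\mid\mathrm{do}(B))$.

**Recruitment models.** Let $\mu_0,\mu_1$ be any two nonzero finite measures, and set

$$p(y,B)=H(B)\,\pi_y(|B|)\,e^{y\eta(B)}\int\Lambda_u^B\,\mu_y(du). \tag{2}$$

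The neighbors multiply by $e^{\eta(B)}$ the rate at which a positive focal cell settles. This is (1) with $\mu=\mu_0+\mu_1$ and $m_y=e^{y\eta}\,d\mu_y/d\mu$, so $\psi=\eta+\text{const}$.

If $\mu_1=e^{\beta(u)}\mu_0$ and $\pi_0=\pi_1$, then $\Pr(y=1\mid B,u)=\sigma(\eta(B)+\beta(u))$, a logistic model with a hidden intercept. The model also covers reverse causation, in which the focal cell changes its neighbors' activities. With $\eta=0$ and $\mu_0\ne\mu_1$, the neighbors can predict the label without influencing it.

**Ranking target.** To compare features $g$ and $h$, fix an instance $\xi$ with $x_g>x_h$. Let $\xi'$ be obtained by swapping these two coordinates, and assume $\xi'\in\mathcal Z$. We rank $g$ above $h$ if $\psi(\{\xi\})>\psi(\{\xi'\})$. For cell types, this compares a type-$g$ neighbor with a type-$h$ neighbor at the same distance.

LION's normalizer $\mathbf E(\mathbf x)=\mathrm{softmax}(e^b\mathbf x)$ satisfies

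$$\langle\mathbf S,\mathbf E(\mathbf x)-\mathbf E(\mathbf x')\rangle=(S_g-S_h)\,\big(E_g(\mathbf x)-E_h(\mathbf x)\big).$$

Our target is therefore LION's ordering of $\mathbf S$. In a structural model this remains true when the kernel, the normalizer, the strictly increasing link and $\mathbf S$ all vary with the niche, as long as the ordering of $\mathbf S$ is shared.

## 4 Two Ways to Use Bag Size

**Zero-copy extrapolation.** For complex $\zeta$ with $\operatorname{Re}\zeta\ge0$, define

$$\Phi_{y,B}(\zeta)=\int m_y(B,u)\,(\Lambda_u^B)^{\zeta}\,\mu(du).$$

In a normalized model, the Bayes logit $\ell(B)=\log\{p(1,B)/p(0,B)\}$ and the causal target satisfy

$$\ell(tB)=\log\frac{\pi_1(t|B|)}{\pi_0(t|B|)}+\log\frac{\Phi_{1,B}(t)}{\Phi_{0,B}(t)},\qquad \psi(B)=\log\frac{\Phi_{1,B}(0)}{\Phi_{0,B}(0)}. \tag{3}$$

Prediction and causation are thus values of one analytic function. The size term cancels between bags of equal size.

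**Size-contrast loss.** Given a kernel $k$ and a feature map $\mathbf E$ into the simplex, put

$$K(B)=\frac1{|B|}\sum_jk(d_j),\qquad \mathbf z(B)=\frac{\sum_jk(d_j)\mathbf E(\mathbf x_j)}{\sum_jk(d_j)}.$$

Let $\widehat{\mathbb E}_n$ average over the positively labeled bags of size $n$. For two sizes $n<n'$, define

$$\widehat L(\mathbf S)=\log\widehat{\mathbb E}_n\big[Ke^{-\langle\mathbf S,\mathbf z\rangle}\big]-\log\widehat{\mathbb E}_{n'}\big[Ke^{-\langle\mathbf S,\mathbf z\rangle}\big]. \tag{4}$$

This loss uses no negative bags and no model of the niche.

## 5 Theoretical Analysis

### 5.1 Identification of the Causal Ranking

**Theorem 1 (Exact condition for identification).** *Let $\mathcal N$ be a nonempty set of positive integers.*

**(a) Sufficiency.** *Suppose that two normalized models with observed sizes $\mathcal N$ have the same Bayes predictor almost everywhere. If $\sum_{n\in\mathcal N}1/n=\infty$, they agree on $\psi(\{\xi\})-\psi(\{\xi'\})$ for all $\xi,\xi'$, and hence on the ranking. If $\mathcal N$ contains all large integers, their functions $\psi$ differ by a constant on all bags.*

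**(b) Necessity.** *If $\sum_{n\in\mathcal N}1/n<\infty$, there are two normalized structural models on two cell types $g,h$ with observed sizes $\mathcal N$ and the same law of $(y,B)$. In the first, replacing an $h$ by a $g$ strictly raises the outcome probability in every bag and every niche. In the second, it strictly lowers it.*

**Why identification follows.** After rescaling, the functions in (3) are bounded and holomorphic on a half-plane. Such a function is determined by its values on any set of positive integers with divergent reciprocal sum. Positivity lets us pass to $\zeta=0$ without losing any niche. Appendix B gives both proofs.

**Interpretation.** When the neighbors have no influence, $\psi$ is constant. If all large sizes occur, a normalized model with nonconstant $\psi$ therefore cannot be imitated by any combination of shared environment and reverse causation allowed by (1). Discarding small bags does not affect this conclusion.

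### 5.2 Which Pooling Rules Can Be Confounded?

We now relax exact normalization. For continuous $k>0$ and $\phi$, consider

$$\eta(B)=\frac{\sum_jk(d_j)\phi(\mathbf x_j)}{\big(c+\sum_jk(d_j)\big)^\gamma},\qquad c\ge0,\quad 0\le\gamma\le1. \tag{5}$$

Sum pooling has $\gamma=0$, and LION has $(c,\gamma)=(0,1)$. The family also contains square-root normalization and Michaelis–Menten saturation.

**Theorem 2 (Sum pooling is the exception in this family).** *Consider recruitment models (2) with influence (5).*

**(a) Sum pooling.** *If $\gamma=0$, then for every continuous $\tilde\phi$, including zero, some sum-pooled recruitment model with score $\tilde\phi$ has the same law.*

**(b) Saturating pooling.** *Restrict to models in which $\gamma>0$, the activities are bounded away from zero, $\pi_1/\pi_0$ is constant, and all large sizes occur. Then the Bayes predictor determines $\eta$ up to a constant, even if $k,\phi,c,\gamma$ are all unknown.*

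**Why the cases differ.** The exponential of a sum is a product over instances, so it can be absorbed into the activities. Saturation gives $t\mapsto\eta(tB)$ a singularity, or in LION's case a nonzero limit at $t=0$, which no admissible niche can reproduce (Appendix C).

**Interpretation.** The LION paper treats sum pooling as an ablation, and it ranks better than the default on one benchmark. Benchmarks without hidden confounding cannot reveal the difference in Theorem 2.

### 5.3 The Cost of Confounded Size

Fix $G\ge2$ cell types, $\lambda>0$ and $R>1$. Let $\mathcal P$ be the class of normalized structural models in which, given $U$, the type counts are independent Poisson variables with means $\Lambda_U(g)\in[\lambda,R\lambda]$. Empty bags carry no label. Write

$$\tau_g=\sigma(\psi(\{g\})),\qquad c_R=\log\frac{\sqrt R+1}{\sqrt R-1},\qquad \varepsilon_T=\frac1{\cosh(Tc_R)}.$$

Let $I^*(\Delta)$ be the least number of independent sites from which some rule finds the sign of $\tau_g-\tau_h$ with probability at least $3/4$, for every model in $\mathcal P$ with $|\tau_g-\tau_h|\ge\Delta$.

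**Theorem 3 (Resolution and sample complexity).**

**(a) Bags of bounded size.** *If two models in $\mathcal P$ give the same probability to every $(y,B)$ with $1\le|B|\le T$, their values of $\tau_g$ differ by at most $\varepsilon_T$. There are two such models with $\tau_g-\tau_h=\varepsilon_T/3$ and $-\varepsilon_T/3$, respectively. In each of them, the direction of the effect of replacing $h$ by $g$ never reverses across bags or niches.*

**(b) Number of bags.** *For fixed $G,\lambda,R$, as $\Delta\to0$,*

$$\log I^*(\Delta)=\frac{1+o(1)}{c_R}\,\log\frac1\Delta\,\log\log\frac1\Delta.$$

**Why the cost exceeds every polynomial.** Confounding bias falls exponentially with the number $T$ of sizes used, but bags of size $T$ have probability roughly $1/T!$ (Appendix D). Identification alone thus gives no polynomial guarantee. The next result gives conditions that do.

### 5.4 Parametric Rates with Exogenous Size

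Say that size is *exogenous* in (2) if $H$ depends only on $|B|$ and each $Q_u=\Lambda_u\rho$ is a probability measure. The niche may still change the joint law of features and distances. Normalizing $\mu_1$ to a probability, the positive bags of size $n$ have law

$$P_n(dB)\ \propto\ e^{\eta^*(B)}\int Q_u^{\otimes n}(dB)\,\mu_1(du). \tag{6}$$

**Theorem 4 (Estimation from size contrasts).** *Assume (6), with $\eta^*=\langle\mathbf S^*,\mathbf z\rangle$ and $\mathbf S^*\in\mathcal S=\{\mathbf S:\mathbf 1^\top\mathbf S=0,\ \|\mathbf S\|_\infty\le M\}$.*

**(a) Two sizes suffice.** *Let $k\in[\kappa,1]$ and $\mathbf E$ be known, with $\kappa>0$. Suppose that the within-niche covariance $\Sigma=\int\operatorname{Cov}_{Q_u}(\mathbf E)\,\mu_1(du)$ has eigenvalues at least $v>0$ on $\mathbf 1^\perp$. Observe $I$ independent positive bags at each of two sizes $n$ and $n'\ge2n$. With probability at least $1-\delta$, every minimizer of (4) over $\mathcal S$ satisfies*

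$$\|\widehat{\mathbf S}-\mathbf S^*\|_2\le C(\kappa,M)\,\frac nv\sqrt{\frac{G+\log(1/\delta)}I}.$$

**(b) The factor $n$ is necessary.** *Take two cell types with one-hot $\mathbf E$, $k\equiv1$, $M=1$, $v=1/4$ and $0<\Delta\le1/8$. Suppose that a rule sees $I$ independent positive bags of prescribed sizes at least $n$, and any number of negative bags. If it orders the types correctly with probability at least $3/4$ whenever $|S_1^*-S_2^*|\ge\Delta$, then $I\ge c\,n^2/\Delta^2$ for an absolute constant $c>0$.*

**(c) Learning all of LION.** *Let $\mathcal Z=[0,1]^G\times[0,1]$, $k(d)=\exp(-e^ad)$ and $\mathbf E=\mathrm{softmax}(e^b\mathbf x)$. Let $\theta^*=(a^*,b^*,\mathbf S^*)$ lie in a known compact set $\Theta\subset\mathbb R^2\times\mathcal S$, with $\mathbf S^*\ne0$, and suppose that all large sizes occur. From $I$ i.i.d. positive bags, the estimator of Appendix E.3 satisfies $\mathbb E\|\widehat\theta-\theta^*\|\le C/\sqrt I$, where $C$ depends on the true model and on $\Theta$.*

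**Why the loss works.** Dividing out the true influence leaves a mixture of i.i.d. samples, under which the mean of $K$ does not depend on size. Any other guess leaves a convex function of a sample average. Small bags have noisier averages, so Jensen's inequality makes the contrast larger. The inequality holds within each niche, and hence for every distribution of niches.

**Interpretation.** A good fit offers little protection against confounding. Take two types, and let $q$ be the niche's share of type $g$. Let $\mu_0$ be uniform in $q$, $\mu_1(dq)\propto e^{-2\Delta q}dq$, $\pi_0=\pi_1$, and $\eta^*=\Delta n_g/n$, where $n_g$ counts type $g$. By (9) below, the Bayes logit is $-\Delta n_g/n+\text{const}+O(\Delta/n)$. This is almost exactly a LION logit with the wrong ordering. The size-contrast loss recovers the right one.

## 6 Conclusion

When a hidden niche acts through instance activities and the true mechanism is normalized, variation in bag size identifies the causal feature ranking. Divergence of the reciprocal sum of the sizes is the exact condition. In the recruitment model, sum pooling destroys identification. The worst-case cost is superpolynomial over the Poisson class, while LION's recruitment model with exogenous size admits parametric rates. Determining the rates between these two regimes is a natural next problem.

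## REFERENCES

Anonymous. Local Influence Inference: Learning shared feature rankings from spatial neighborhoods. Submitted to ICLR, 2027.

J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding: Two cautionary failure cases and a promising alternative. *AISTATS*, 2019.

L. Davezies, X. D'Haultfoeuille, and D. Fougère. Identification of peer effects using group size variation. *Econometrics Journal*, 2009.

B. S. Graham. Identifying social interactions through conditional variance restrictions. *Econometrica*, 2008.

M. Ilse, J. Tomczak, and M. Welling. Attention-based deep multiple instance learning. *ICML*, 2018.

D. Kong, S. Yang, and L. Wang. Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika*, 2022.

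G. M. Kuersteiner, I. R. Prucha, and Y. Zeng. Efficient peer effects estimators with group effects. *Journal of Econometrics*, 2023.

D. B. Lahiri. A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute*, 1951.

L.-F. Lee. Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. *Journal of Econometrics*, 2007.

C. F. Manski. Identification of endogenous social effects: The reflection problem. *Review of Economic Studies*, 1993.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

W. Miao, W. Hu, E. L. Ogburn, and X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*, 2023.

J. Mullahy. Instrumental-variable estimation of count data models: Applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, 1997.

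C. J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science*, 2010.

S. Pan. Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994, 2026.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

A. Saha, S. Bates, and D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 2011.

Y. Wang and D. M. Blei. The blessings of multiple causes. *JASA*, 2019.

E. N. Weinstein and D. M. Blei. Hierarchical causal models. arXiv:2401.05330, 2024.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

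K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A LIMITATIONS

Normalization is an assumption about the tissue, and fitting a normalized network does not make it true. The niche may not alter the interaction factor $H$. Some restriction of this kind is unavoidable, since otherwise the choice $u=y$ explains any law without influence.

Theorem 1 relies on unbounded sizes and on rare, nearly duplicated bags. Theorem 3 quantifies that weakness in the Poisson class. Theorem 4 uses ordinary bags in part (a), but requires exogenous size. All sampling results assume independent bags, and the estimators in Theorem 4 are global minimizers of possibly nonconvex objectives. We report no experiments.

## B PROOF OF THEOREM 1

### B.1 A uniqueness lemma

We use the Blaschke condition (Rudin, 1987, Theorem 15.23), transferred to a half-plane. A bounded holomorphic function on $\operatorname{Re}\zeta>x_0\ge0$ is identically zero if it vanishes on a set of integers in that half-plane with divergent reciprocal sum.

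Call $f(\zeta)=\int w(u)L(u)^\zeta\mu(du)$ a *transform* if $\mu$ is finite, $w$ is bounded, and $0<L\le\bar L<\infty$. Linear combinations and products of transforms are transforms, on disjoint unions and product spaces respectively.

**Lemma 1.** *If a transform vanishes on a set of positive integers with divergent reciprocal sum, then it vanishes at zero.*

*Proof.* The function $\bar L^{-\zeta}f(\zeta)$ is bounded on $\operatorname{Re}\zeta>0$, and it is holomorphic by the theorems of Morera and Fubini. It therefore vanishes identically. Since $L>0$, dominated convergence gives $f(0)=\lim_{t\downarrow0}f(t)=0$. ∎

### B.2 Sufficiency

Mark the second model with tildes. By (N1), (N2) and dominated convergence, both Bayes logits have versions that are continuous at each size. Since $\rho^{\otimes n}$ has full support, these versions agree at every bag with size in $\mathcal N$.

Let $|B|=|B'|=n$. Subtracting (3) for $B'$ from (3) for $B$ shows that the transform

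$$\Phi_{1,B}\Phi_{0,B'}\tilde\Phi_{0,B}\tilde\Phi_{1,B'}-\Phi_{0,B}\Phi_{1,B'}\tilde\Phi_{1,B}\tilde\Phi_{0,B'}$$

vanishes at every integer $t$ with $tn\in\mathcal N$. If these integers have divergent reciprocal sum, Lemma 1 gives

$$\psi(B)-\psi(B')=\tilde\psi(B)-\tilde\psi(B').$$

The case $n=1$ proves the first claim. For the second, any two bags have duplicates of equal size, and $\psi(tB)=\psi(B)$. ∎

### B.3 Necessity

**Lemma 2.** *If $\sum_{n\in\mathcal N}1/n<\infty$, there is a bounded real function $\chi$ on $(0,1)$ with*

$$\int_0^1s^n\chi(s)\,ds=\frac1{n(n+1)}\qquad\text{for all } n\in\mathcal N.$$

*Proof.* The product $b(\zeta)=\prod_{n\in\mathcal N}(n-\zeta)/(n+4+\zeta)$ converges locally uniformly on $\operatorname{Re}\zeta>-2$. There it satisfies $|b|\le1$, vanishes on $\mathcal N$, and has $b(0)>0$. Define

$$\Psi(\zeta)=\frac{1-b(\zeta)/b(0)}{\zeta(\zeta+1)}-\frac r{(\zeta+1)(\zeta+2)},$$

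where $r\in\mathbb R$ is the residue of the first term at $-1$. The singularities at $0$ and $-1$ are removable. Thus $\Psi$ is holomorphic on $\operatorname{Re}\zeta>-2$ and is $O(|\zeta|^{-2})$ at infinity. Consequently

$$\chi_0(s)=\frac1{2\pi}\int_{\mathbb R}\Psi(-1+i\omega)\,s^{-i\omega}\,d\omega$$

is bounded. Fubini's theorem and Cauchy's formula, with the contour closed to the right, give

$$\int_0^1s^n\chi_0(s)\,ds=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi(-1+i\omega)}{n+1-i\omega}\,d\omega=\Psi(n).$$

Take $\chi(s)=\operatorname{Re}\chi_0(s)+r(1-s)$. ∎

Let $u=(q,s)\in(0,1)^2$, with activities $\Lambda_u(g)=sq$ and $\Lambda_u(h)=s(1-q)$. For nonempty bags let $H(B)=\mathbf 1\{|B|\in\mathcal N\}/|B|!$. Choose $P(du)\propto Z(u)\,du$, so that $\mu$ is uniform. For a bag of size $n$ with $n_g$ cells of type $g$, set

$$m_1^\pm(B,u)=\frac12\pm\epsilon\left[\Big(\frac{n_g}n-\frac12\Big)-\Big(q-\frac12\Big)\big(1+2\chi(s)\big)\right].$$

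For small $\epsilon>0$ these mechanisms take values in $(0,1)$. They are normalized and have the required opposite orderings.

Given $B$, the variables $q$ and $s$ are independent. The first is $\mathrm{Beta}(n_g+1,n-n_g+1)$, and the second has density $(n+1)s^n$. Hence, for $n\in\mathcal N$,

$$\mathbb E\Big[q-\frac12\,\Big|\,B\Big]=\frac n{n+2}\Big(\frac{n_g}n-\frac12\Big),\qquad \mathbb E[1+2\chi(s)\mid B]=\frac{n+2}n.$$

The bracket therefore has conditional mean zero. Both models have the same bag law and Bayes predictor $1/2$. ∎

## C PROOF OF THEOREM 2

**Part (a).** Place $\mu_0$ and $\mu_1$ on disjoint copies of the niche space. On the second copy replace $\Lambda_u$ by $\Lambda_ue^{k(\phi-\tilde\phi)}$, and replace $\phi$ by $\tilde\phi$ in (5). Expression (2) is unchanged. The multiplier is continuous and positive on a compact set, so (N1) is preserved, as is any positive lower bound on the activities up to a constant.

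**Part (b).** Consider two such models with the same predictor, and absorb each constant $\pi_1/\pi_0$ into the corresponding $\mu_1$. Fix $B$. Then $\eta(tB)=h(t)$, where

$$h(\zeta)=\alpha\,\zeta\,(\zeta-t_0)^{-\gamma},\qquad t_0=-\frac{c}{\sum_jk(d_j)}\le0,$$

for a real number $\alpha$. Put $f_y(\zeta)=\int(\Lambda_u^B)^\zeta\mu_y(du)$. The two-sided bound on activities makes $f_y$ entire and positive on $\mathbb R$. By continuity and equality of the predictors,

$$W=e^hf_1\tilde f_0-e^{\tilde h}\tilde f_1f_0$$

vanishes at all large integers.

Let $\beta=1-\min(\gamma,\tilde\gamma)\in[0,1)$. On $\operatorname{Re}\zeta>1$ we have $|h|+|\tilde h|\le C|\zeta|^\beta$ and $\operatorname{Re}\zeta^\beta\ge\cos(\pi\beta/2)|\zeta|^\beta$. The functions $f_y,\tilde f_y$ are bounded there by $Ce^{C\operatorname{Re}\zeta}$. So $W(\zeta)\exp(-C'\zeta-C'\zeta^\beta)$ is bounded for large $C'$, and the Blaschke condition gives $W\equiv0$. Therefore

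$$h(t)-\tilde h(t)=J(t):=\log\frac{\tilde f_1(t)f_0(t)}{f_1(t)\tilde f_0(t)}\qquad(t>1). \tag{7}$$

The function $J$ is real analytic on all of $\mathbb R$, and $J(0)$ does not depend on $B$.

The function $h$ is constant if $\alpha=0$ or $(t_0,\gamma)=(0,1)$. Otherwise its derivative blows up as $t\downarrow t_0$:

$$h'(t)\sim-\gamma\alpha t_0(t-t_0)^{-\gamma-1}\quad\text{if }t_0<0,\qquad h'(t)=\alpha(1-\gamma)t^{-\gamma}\quad\text{if }t_0=0.$$

Suppose that $h$ or $\tilde h$ is nonconstant. Continue (7) leftward to the largest such singular point. Since $J'$ is bounded near that point, the singularities must cancel. This forces $(t_0,\gamma,\alpha)=(\tilde t_0,\tilde\gamma,\tilde\alpha)$, so $h=\tilde h$.

In every case, then, $h-\tilde h$ is constant. Hence $J$ is constant, and $\eta(B)-\tilde\eta(B)=J(0)$ for every $B$. ∎

## D PROOF OF THEOREM 3

In $\mathcal P$ we have $\mu(du)=e^{-\sum_g\Lambda_u(g)}P(du)$, with total mass $|\mu|\in[e^{-GR\lambda},1]$. Normalization gives

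$$\Pr(y,\ B=t\{g\})=\frac1{t!}\int m_y(\{g\},u)\,\Lambda_u(g)^t\,\mu(du).$$

Let $Y$ be the Chebyshev polynomial of degree $T$ on $[\lambda,R\lambda]$, scaled so that $Y(0)=1$. Since $\cosh c_R=(R+1)/(R-1)$, we have $|Y|\le\varepsilon_T$ on that interval. Equality holds, with alternating signs, at $T+1$ points $s_0<\dots<s_T$. Write $1-Y(s)=\sum_{t=1}^Tb_ts^t$.

### D.1 Resolution

The quantities

$$A_y=\sum_{t=1}^Tb_t\,t!\,\Pr(y,\ B=t\{g\})=\int m_y(\{g\},u)\big[1-Y(\Lambda_u(g))\big]\mu(du) \tag{8}$$

are common to both models. In each model, $A_y$ lies within a factor $1\pm\varepsilon_T$ of $\int m_y(\{g\},u)\mu(du)$. With $r=(1+\varepsilon_T)/(1-\varepsilon_T)$, the two values of $\psi(\{g\})$ thus differ by at most $2\log r$. The two values of $\tau_g$ then differ by at most $\tanh(\tfrac12\log r)=\varepsilon_T$.

For the converse, let $w_i$ be the Lagrange weights satisfying $\sum_iw_if(s_i)=f(0)$ for all polynomials $f$ of degree at most $T$. Their signs alternate because $0<s_0$. Taking $f=Y$ gives $\varepsilon_T\sum_i|w_i|=1$. So $\nu=\varepsilon_T\sum_i|w_i|\delta_{s_i}$ is a probability measure, and $\chi(s_i)=\operatorname{sign}w_i$ satisfies

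$$\int\chi\,d\nu=\varepsilon_T,\qquad\int s^t\chi(s)\,\nu(ds)=0\quad(1\le t\le T).$$

Choose $P$ so that $(\Lambda(g),\Lambda(h))$ has law $\nu\otimes\nu$ under $\mu/|\mu|$, and give all other types activity $\lambda$. Set

$$m_1^\pm(B,u)=\frac12\pm\frac16\Big[\varepsilon_T\big(\mathbf 1\{g\in B\}-\mathbf 1\{h\in B\}\big)+\chi(\Lambda_u(g))-\chi(\Lambda_u(h))\Big].$$

These mechanisms are normalized and take values in $(0,1)$. They are monotone in opposite directions under replacement of $h$ by $g$, and their gaps are $\pm\varepsilon_T/3$.

Given $B$, the activity $\Lambda(g)$ has law proportional to $s^{n_g}\nu(ds)$. If $|B|\le T$, then $\mathbb E[\chi(\Lambda(g))\mid B]=\varepsilon_T\mathbf 1\{g\notin B\}$, and likewise for $h$. The bracket has conditional mean zero, so the two laws agree on these bags. ∎

### D.2 Sample complexity

**Upper bound.** Take the least $T$ with $\varepsilon_T\le\Delta/4$, and define

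$$X_g=y\sum_{t=1}^Tb_t\,t!\,\mathbf 1\{B=t\{g\}\}.$$

By (8), $\mathbb E X_g$ is within $\varepsilon_T|\mu|$ of $\tau_g|\mu|$. Hence $\mathbb E(X_g-X_h)$ has the sign of $\tau_g-\tau_h$, and its magnitude is at least $e^{-GR\lambda}\Delta/2$.

The Chebyshev recurrence gives $|b_t|\le C^T$, where $C$ depends only on $\lambda$ and $R$. Therefore $\mathbb EX_g^2\le\sum_tb_t^2\,t!\,(R\lambda)^t\le C_1^TT!$. By Chebyshev's inequality, the sample mean of $X_g-X_h$ has the correct sign with probability at least $3/4$ once $I\ge C_2^TT!/\Delta^2$.

**Lower bound.** Take the largest $T$ with $\varepsilon_T/3\ge\Delta$, and use the two models of D.1. For one site their total variation distance is at most

$$\Pr(|B|>T)\le\frac{(GR\lambda)^{T+1}}{(T+1)!}.$$

A successful rule requires distance at least $1/2$ between the laws of the samples. Thus $I\ge(T+1)!/\{2(GR\lambda)^{T+1}\}$.

In both bounds $T=c_R^{-1}\log(1/\Delta)+O(1)$. Stirling's formula completes the proof. ∎

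## E PROOF OF THEOREM 4

Let $\mathbb E_0$ refer to the experiment in which $U\sim\mu_1$ and, given $U$, the instances $\xi_1,\xi_2,\dots$ are i.i.d. from $Q_U$. Let $B_n$ consist of the first $n$ instances.

### E.1 The size-contrast loss

**Population curvature.** Let $L$ be the population version of (4). Put $\mathbf V=\mathbf S^*-\mathbf S$ and

$$A_n=\mathbb E_0\big[K(B_n)e^{\langle\mathbf V,\mathbf z(B_n)\rangle}\big].$$

The mean $\mathbb E_0K(B_n)$ does not depend on $n$, so (6) gives $L(\mathbf S)-L(\mathbf S^*)=\log(A_n/A_{n'})$.

The map $(K,\mathbf w)\mapsto Ke^{\langle\mathbf V,\mathbf w\rangle/K}$ is convex. The pair $(K,K\mathbf z)$ is an average over instances, so its value on $B_{n'}$ is the average of its values on the sub-bags of size $2n$. Jensen's inequality gives $A_{n'}\le A_{2n}$.

Split $B_{2n}$ into halves, with mean weights $K_1,K_2$ and scores $r_i=\langle\mathbf V,\mathbf z_i\rangle\in[-2M,2M]$. Put $K=(K_1+K_2)/2$ and $p=K_1/(K_1+K_2)$. Then $Kp(1-p)\ge\kappa/4$, and strong convexity of the exponential yields

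$$A_n-A_{2n}=\mathbb E_0\Big[K\big(pe^{r_1}+(1-p)e^{r_2}-e^{pr_1+(1-p)r_2}\big)\Big]\ge\frac{\kappa e^{-2M}}8\,\mathbb E_0(r_1-r_2)^2.$$

Condition on $U$, and let $\bar r$ be the conditional mean of $r_1$. The variable $K_1(r_1-\bar r)$ is the average of the $n$ i.i.d. terms $k(d_j)\big(\langle\mathbf V,\mathbf E(\mathbf x_j)\rangle-\bar r\big)$. The second moment of such an average is at least $1/n$ times that of one term. Since $K_1\le1$,

$$\operatorname{Var}(r_1\mid U)\ge\frac{\kappa^2}n\,\mathbf V^\top\operatorname{Cov}_{Q_U}(\mathbf E)\,\mathbf V.$$

The halves are conditionally i.i.d., so $\mathbb E_0(r_1-r_2)^2\ge2\kappa^2v\|\mathbf V\|_2^2/n$. Using $A_n\le e^{2M}$, we obtain

$$L(\mathbf S)-L(\mathbf S^*)\ge\frac{A_n-A_{n'}}{A_n}\ge\frac{\kappa^3e^{-4M}v}{4n}\,\|\mathbf S-\mathbf S^*\|_2^2.$$

**Sampling error.** Let $\Gamma=\sup_{\mathcal S}\|\nabla\widehat L-\nabla L\|_2$. Each gradient is a difference of ratios whose denominators are at least $\kappa e^{-M}$ and whose numerators have norm at most $e^M$. Up to a factor depending on $\kappa$ and $M$, $\Gamma$ is therefore at most the largest deviation of a sample mean from its expectation over the functions

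$$Ke^{-\langle\mathbf S,\mathbf z\rangle}\quad\text{and}\quad K\langle\mathbf w,\mathbf z\rangle e^{-\langle\mathbf S,\mathbf z\rangle},\qquad\mathbf S\in\mathcal S,\ \|\mathbf w\|_2\le1.$$

These are bounded Lipschitz functions of $(\langle\mathbf S,\mathbf z\rangle,\langle\mathbf w,\mathbf z\rangle)\in[-M,M]\times[-1,1]$. Maurer's (2016) inequality states that, for $L_0$-Lipschitz $h_i$ and independent random signs,

$$\mathbb E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2L_0\,\mathbb E\sup_f\sum_{i,l}\epsilon_{il}f_l(x_i).$$

We have $\|\mathbf z\|_2\le1$ and $\|\mathbf S\|_2\le M\sqrt G$. Symmetrization thus bounds the expected deviation by $C\sqrt{G/I}$. The bounded differences inequality then gives $\Gamma\le C\sqrt{(G+\log(1/\delta))/I}$ with probability at least $1-\delta$.

Finally, $\widehat L(\widehat{\mathbf S})\le\widehat L(\mathbf S^*)$ and convexity of $\mathcal S$ imply $L(\widehat{\mathbf S})-L(\mathbf S^*)\le\Gamma\|\widehat{\mathbf S}-\mathbf S^*\|_2$. Combining this with the curvature bound proves (a). ∎

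### E.2 The lower bound

Let $q\sim\mathrm{Beta}(j+1,N-j+1)$, where $0\le j\le N$. Then $|\mathbb Eq-j/N|\le1/(N+2)$ and $\operatorname{Var}q\le1/(4N+12)$, so $\mathbb E(q-j/N)^2\le1/N$. Since $|e^x-1-x|\le x^2$ for $|x|\le1$,

$$\big|\mathbb Ee^{s(j/N-q)}-1\big|\le\frac{2|s|}N\qquad(|s|\le1). \tag{9}$$

Let the niche $q\in(0,1)$ be the probability of type 1. Take

$$\mathbf S^\pm=\pm(\Delta/2,-\Delta/2),\qquad\mu_1^\pm(dq)\propto e^{\mp\Delta q}dq.$$

Use the same $\mu_0$ in both models, so that negative bags are uninformative. The eigenvalue of $\Sigma$ on $\mathbf 1^\perp$ is $\int2q(1-q)\,\mu_1^\pm(dq)\ge e^{-\Delta}/3\ge1/4$.

By (6), the number $j$ of type-1 cells in a positive bag of size $N$ has probability proportional to $\mathbb Ee^{\pm\Delta(j/N-q)}$, with $q$ Beta distributed as above. By (9), these weights lie within $2\Delta/n\le1/4$ of one. The Kullback–Leibler divergence between the two laws of one bag is therefore $O(\Delta^2/n^2)$. A successful rule requires total variation distance at least $1/2$ between the samples, and Pinsker's inequality gives $I\ge cn^2/\Delta^2$. ∎

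### E.3 Unknown kernel and normalizer

Write $\eta_\theta$ for the LION score with parameter $\theta=(a,b,\mathbf S)$. Its first two derivatives in $\theta$ are built from softmax-weighted moments of bounded quantities. They and $\eta_\theta$ are therefore bounded uniformly over all bags and over compact sets of parameters.

**Lemma 3.** *Let $r$ be bounded, continuous at each size, and satisfy $r(tB)=r(B)$. Suppose that $e^{r(B_n)}/\mathbb E_0e^{r(B_n)}$ or $r(B_n)-\mathbb E_0r(B_n)$ is a martingale for $n\ge n_0$. Then $r$ is constant.*

*Proof.* The martingale is uniformly bounded, so it is the conditional expectation of its limit. That limit is invariant under finite permutations of the instances. By the Hewitt–Savage law, applied given $U$, it equals $w(U)$ for a bounded function $w$. By Bayes' rule and continuity, the value of the martingale at $tB$, for all large $t$, is

$$f_B(t)=\frac{\int w(u)(\Lambda_u^B)^t\mu_1(du)}{\int(\Lambda_u^B)^t\mu_1(du)}.$$

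Let $|B|=|B'|$. For all large $t$ we have $f_B(t)=e^{r(B)-r(B')}f_{B'}(t)$ in the first case, and $f_B(t)=f_{B'}(t)+r(B)-r(B')$ in the second. After clearing denominators, Lemma 1 extends each identity to $t=0$. There both ratios equal $\mathbb E_0w(U)$, which is $1$ in the first case. Hence $r(B)=r(B')$. Duplication handles bags of unequal size. ∎

**Lemma 4.** *If $\eta_\theta-\eta_{\theta^*}$ is constant over bags, then $\theta=\theta^*$. If the derivative of $\eta_\theta$ at $\theta^*$ in a direction $(\dot a,\dot b,\dot{\mathbf S})$ with $\mathbf 1^\top\dot{\mathbf S}=0$ is constant over bags, then that direction is zero.*

*Proof.* A single instance with $\mathbf x=s\mathbf e_g$ has score $S_gf(e^bs)$, where $f(x)=(e^x-1)/(e^x+G-1)$. At $s=0$ this is zero, so both constants are zero. The function $f$ is meromorphic, with simple poles at $\log(G-1)+(2j+1)\pi i$ for $j\in\mathbb Z$.

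Choose $g$ with $S_g^*\ne0$. In the identity $S_gf(e^bs)=S_g^*f(e^{b^*}s)$, the poles must match, so $b=b^*$. The same identity for every $g$ then gives $\mathbf S=\mathbf S^*$. In the derivative identity $\dot S_gf(x)+\dot bS_g^*xf'(x)=0$, the double poles force $\dot b=0$, and then $\dot{\mathbf S}=0$.

Finally, take two instances with different scores at distances $0$ and $1$. The nearer one has weight $\sigma(e^a)$, whose derivative in $a$ is positive. This gives $a=a^*$ and $\dot a=0$. ∎

**The estimator.** For each $n$, take a countable dense subset of the unit ball of the continuous symmetric functions on $\mathcal Z^n$. For each $h$ in it, let $\bar h$ be the average of $h$ over the size-$n$ sub-bags of a bag of size $n+1$. Put $e_n=\mathbf 1\{|B|=n\}e^{-\eta_\theta(B)}$. With expectations taken over positive bags, define

$$\mathcal M_{n,h}(\theta)=\mathbb E[e_nh]\,\mathbb E[e_{n+1}]-\mathbb E[e_n]\,\mathbb E[e_{n+1}\bar h].$$

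Enumerate these moments as $\mathcal M_1,\mathcal M_2,\dots$, and set $\mathcal M=(2^{-l}\mathcal M_l)_l\in\ell^2$. Let $\widehat{\mathcal M}$ replace expectations by sample means, and let $\widehat\theta$ minimize $\|\widehat{\mathcal M}\|$ over $\Theta$.

**Identification by the moments.** If size $n$ or $n+1$ does not occur, then $\mathcal M_{n,h}\equiv0$. Otherwise, put $r_n=(\eta_{\theta^*}-\eta_\theta)(B_n)$. By (6) and exchangeability, $\mathcal M_{n,h}(\theta)$ is a positive constant, independent of $\theta$, times

$$\mathbb E_0[e^{r_n}h(B_n)]\,\mathbb E_0e^{r_{n+1}}-\mathbb E_0e^{r_n}\,\mathbb E_0[e^{r_{n+1}}h(B_n)].$$

Thus $\mathcal M(\theta^*)=0$. Conversely, if $\mathcal M(\theta)=0$, then $e^{r_n}/\mathbb E_0e^{r_n}$ is a martingale for large $n$. Symmetric test functions suffice here because the relevant conditional expectation is symmetric. Lemmas 3 and 4 give $\theta=\theta^*$.

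At $\theta^*$, the directional derivative of the last display is

$$\operatorname{Cov}_0(\dot r_n,h(B_n))-\operatorname{Cov}_0(\dot r_{n+1},h(B_n)).$$

If all these derivatives vanish, then $\dot r_n-\mathbb E_0\dot r_n$ is a martingale for large $n$. The same two lemmas show that the direction is zero.

So $\mathcal M$ is continuously differentiable, vanishes only at $\theta^*$, and has an injective derivative there. Compactness gives $\|\mathcal M(\theta)\|\ge c\|\theta-\theta^*\|$ on $\Theta$ for some $c>0$.

**The rate.** Each expectation in $\mathcal M_l$ ranges over a class that is bounded and Lipschitz in the finite-dimensional parameter $\theta$, with constants independent of $l$. Dudley's entropy bound gives $\mathbb E\sup_\Theta|\widehat{\mathcal M}_l-\mathcal M_l|\le C/\sqrt I$ for every $l$. Summing with weights $2^{-l}$ gives the same bound for $\mathbb E\sup_\Theta\|\widehat{\mathcal M}-\mathcal M\|$. Since $\|\widehat{\mathcal M}(\widehat\theta)\|\le\|\widehat{\mathcal M}(\theta^*)\|$,

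$$c\,\|\widehat\theta-\theta^*\|\le\|\mathcal M(\widehat\theta)\|\le2\sup_\Theta\|\widehat{\mathcal M}-\mathcal M\|.$$

Taking expectations proves (c). ∎
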